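\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsfonts, amsthm}
\usepackage[english]{babel}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Uu}{\mathsf{U}}
\newcommand{\Ss}{\mathcal{S}}

\title{\large\textbf{On summable covariances and the empirical invariance principle\\ for associated sequences with stochastically increasing pairs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\{X_k\}$ be a strictly stationary associated sequence with marginal distribution function $F$, each term of which is stochastically increasing in every other. For continuous $F$, V.\,Demichev proved the invariance principle for the empirical process when $\cov(F(X_0),F(X_k))=\mathcal{O}(k^{-\alpha})$, $\alpha>(5+\sqrt{17})/4$. We find all $F$ for which summability of these covariances is enough. They are the laws that have atoms at both ends of the support and satisfy a majorizing measure condition from the theory of orthogonal series. For every other law, in particular for every continuous or Poisson law, we construct such a sequence whose empirical process is unbounded in probability, although these covariances are summable.
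\end{abstract}

\textbf{Introduction}

Summability of covariances is the natural dependence condition for a stationary associated sequence, since it alone yields the central limit theorem \cite{N1980}. The invariance principles for empirical processes of such sequences ask for more. For a continuous marginal distribution function $F$ they were proved in \cite{Y1993}, \cite{SY1996} and \cite{L2000} under successively weaker conditions on $c_k=\cov(F(X_0),F(X_k))$, the last one being $c_k=\mathcal{O}(k^{-\alpha})$, $\alpha>4$. Demichev \cite{D2015} reduced this to $\alpha>(5+\sqrt{17})/4$ for sequences with stochastically increasing pairs. For these sequences an inequality of Matu{\l}a \cite{M2004} bounds the covariances of indicators by a multiple of $c_k$, so the finite-dimensional distributions converge as soon as $\sum_kc_k<\infty$. The best improvement of \cite{D2015} that one could hope for is therefore an invariance principle under this condition alone.

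We show that the possibility of such an improvement depends on $F$, and we describe all the laws for which it is possible (Theorem 1). No continuous law is among them. In the continuous case the supremum of the empirical process is at most of order $\log n$, and no bound of smaller order holds (Theorem 3). Unbounded laws on the nonnegative integers are not among them either. If such a law has a finite moment of positive order, it suffices to sum $c_k$ with an explicit weight of order at most $\log^2k$. This weight is optimal when the point probabilities are eventually monotone (Theorem 2). We make no claim about the best power exponent $\alpha$ for continuous $F$.

The obstruction turns out to be the one responsible for the divergence of orthogonal series. Our criterion is a form of the condition of Paszkiewicz \cite{P2010} and Bednorz \cite{B2013} for their almost everywhere convergence, and in a special case it becomes the classical condition of Menshov, Rademacher and Tandori \cite{T1957}. The proofs do not use \cite{P2010} or \cite{B2013}, but the partitions in base four and the selection of intervals with balanced mass in Lemma 3 follow the method of \cite{B2013}. The main additional work is to realize the resulting examples by stationary associated sequences with stochastically increasing pairs.

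\textbf{Invariance principle}

We begin with the definitions. A family of random variables is {\it associated} \cite{EPW1967} if any two bounded coordinate-wise nondecreasing functions of finitely many of its members have nonnegative covariance. Independent variables are associated. The property is preserved by independent unions, nondecreasing transformations, a simultaneous change of sign and limits in distribution (see \cite{EPW1967}, \cite{BS2007}). A variable $X$ is {\it stochastically increasing} in $Y$ if $\Pp(X>x|Y=y)$ can be chosen nondecreasing in $y$ for every $x$. As in \cite{D2015}, we use the condition

{\sf(SI)} $X_k$ is stochastically increasing in $X_l$ whenever $k\neq l$.

Throughout, $F$ is the distribution function of a nondegenerate law. Let $\Ss(F)$ be the class of strictly stationary associated sequences $\X=\{X_k,\;k\in\mathbb{Z}\}$ with marginal distribution function $F$ that satisfy {\sf(SI)}. Put $c_k=\cov(F(X_0),F(X_k))$ and
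$$G_n(x)=\frac{1}{\sqrt n}\sum_{i=1}^n\left(\I\{X_i\leqslant x\}-F(x)\right),\qquad \|G_n\|=\sup_{x\in\mathbb{R}}|G_n(x)|.$$
We say that $\X$ {\it satisfies the invariance principle} if $G_n$ converges weakly in the Skorokhod space $D([-\infty,\infty])$ to a centered Gaussian process $G$ with
\begin{equation}
\cov(G(x),G(y))=\sum_{k\in\mathbb{Z}}\cov(\I\{X_0\leqslant x\},\I\{X_k\leqslant y\}).\label{lim}
\end{equation}
By Lemma 1 below, for $\X\in\Ss(F)$ the series (\ref{lim}) converges for all $x,y$ if and only if
\begin{equation}
\sum_{k=1}^\infty c_k<\infty.\label{sum}
\end{equation}

A {\it cell of level} $k\geqslant0$ is an interval $[i4^{-k},(i+1)4^{-k})\subset[0,1)$, $i\in\mathbb{Z}$. Its {\it children} are the four cells of level $k+1$ contained in it. The length of a cell $I$ is denoted by $|I|$. For nonempty $A\subset[0,1)$ set
\begin{equation}
M_k(A)=\sup_\mu\sum_{|I|<4^{-k}}\sqrt{|I|\,\mu(I)},\qquad M(A)=M_0(A).\label{M}
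\end{equation}
Here the sum is over cells, and the supremum is over finitely supported probability measures on $A$. Finally, let $T_F=F(\mathbb{R})\cap(0,1)$. Our main result is the following.

\textbf{Theorem 1}. \emph{The following statements are equivalent.}

(i) \emph{Every $\X\in\Ss(F)$ for which $(\ref{sum})$ holds satisfies the invariance principle.}\\
(ii) \emph{For every such $\X$ the sequence $\|G_n\|$ is bounded in probability.}\\
(iii) \emph{$\inf T_F>0$, $\sup T_F<1$ and $M(T_F)<\infty$.}

\emph{If} (iii) \emph{fails, there is $\X\in\Ss(F)$ such that $(\ref{sum})$ holds, $c_k=\mathcal{O}(1/k)$, and $\|G_n\|\to\infty$ in probability along a subsequence.}

The first two conditions in (iii) say that the support has a least and a greatest point and that both are atoms. The third forces the law to be purely atomic. Indeed, otherwise $T_F$ has Lebesgue measure $\beta>0$, and a discretization of the normalized Lebesgue measure on $T_F$ at level $d$ gives $M(T_F)\geqslant d\sqrt\beta$. For monotone atoms the criterion is explicit.

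\textbf{Corollary 1}. \emph{Let $F$ have atoms at $x_1<x_2<\dots$ with masses $p_1\geqslant p_2\geqslant\dots>0$, where $\sum_mp_m<1$, and let the remaining mass be placed at one point greater than all $x_m$. Then} (i) \emph{holds if and only if $\sum_mp_m\log^2m<\infty$.}

Below, $C$ denotes constants that may depend on $F$ and may change from line to line.

\textbf{Proof}. The set $T_F$ consists of the points $t_m=p_1+\dots+p_m$ and, possibly, their limit. It is bounded away from $0$ and $1$. For $j\geqslant0$ put $B_j=\{t_m:2^j\leqslant m<2^{j+1}\}$ and $a_j=2^jp_{2^j}\leqslant1$, so that $B_j$ has diameter at most $a_j$. We have to show that $M(T_F)<\infty$ if and only if $\sum_jj^2a_j<\infty$.

Suppose that the series converges. The sum in (\ref{M}) is subadditive in $\mu$, and a mass $\lambda$ carried by $N$ cells of level $k$ contributes at most $2^{-k}\sqrt{\lambda N}$ at that level. If $4^{-k}\leqslant a_j$, then $B_j$ meets at most $\min\{2^j,3a_j4^k\}$ cells of level $k$. All such levels together receive at most $C(j+1)\sqrt{a_j\mu(B_j)}$ from $B_j$. The sum of these quantities over $j$ is bounded by the Cauchy--Schwarz inequality. At a given level $k$, each remaining $B_j$ meets at most two cells. Moreover, the sets $B_j$, $j>J$, and the limit point lie in an interval of length $CJ^{-2}$. Taking $J=\lceil4^{k/3}\rceil$, we see that the remaining points meet at most $C4^{k/3}$ cells and contribute at most $C2^{-2k/3}$. Hence $M(T_F)<\infty$.

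Suppose now that the series diverges. Call $j\geqslant16$ regular if $a_{j+1}\geqslant a_j/2$. For $j\geqslant16$ the ratio of $(j+1)^2a_{j+1}$ to $j^2a_j$ is at most $3$, and it is at most $3/4$ if $j$ is not regular. So the sum of $j^2a_j$ over regular $j$ also diverges. For regular $j$ the gaps in $B_j$ are at least $2^{-j}a_j/4$. Thus the uniform distribution $\mu_j$ on $B_j$ satisfies $\mu_j(I)\leqslant5|I|/a_j$ when $|I|\geqslant2^{-j}a_j$. There are at least $j/4$ levels with $2^{-j}a_j\leqslant|I|\leqslant a_j/20$. At each of them the cells contained in the convex hull of $B_j$ carry at least half of $\mu_j$. These hulls are disjoint, so for a finite convex combination $\sum_j\lambda_j\mu_j$ over regular $j$ the sum in (\ref{M}) is at least $\sum_j(j/8)\sqrt{\lambda_ja_j/5}$. Taking $\lambda_j$ proportional to $j^2a_j$, we get $M(T_F)=\infty$. $\square$

Unbounded laws on the integers do not satisfy (iii). The next result shows by how much (\ref{sum}) has to be strengthened for count data.

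\textbf{Theorem 2}. \emph{Let $F$ be concentrated on the nonnegative integers and have a finite moment of some order $\eta>0$. Put}
$$Q(u)=\min\{m\in\mathbb{Z}:\;m\geqslant2,\;1-F(m)\leqslant u\},\qquad w_k=\log^2Q(k^{-2}).$$
(a) \emph{If $\X\in\Ss(F)$ and $\sum_{k\geqslant1}w_kc_k<\infty$, then $\X$ satisfies the invariance principle.}

(b) \emph{Suppose that the probabilities $p_m=F(m)-F(m-1)$ are positive and nonincreasing for large $m$. Then for any nonnegative $v_k=o(w_k)$ there is $\X\in\Ss(F)$ such that $\sum_{k\geqslant1}(1+v_k)c_k<\infty$ and $\|G_n\|\to\infty$ in probability along a subsequence.}

Thus the optimal weight is $(\log\log k)^2$ for the Poisson, geometric and negative binomial laws. It is $\log^2k$ when $p_m$ is proportional to $m^{-\beta}$, $m\geqslant1$, with $\beta>1$. The moment assumption always gives $w_k=\mathcal{O}(\log^2k)$. So for the laws in Theorem 2 the condition $c_k=\mathcal{O}(k^{-\alpha})$ is sufficient for every $\alpha>1$. By Theorem 1 it is not sufficient for $\alpha=1$, unless the support is finite.

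For continuous laws we find how fast the empirical process can grow under (\ref{sum}).

\textbf{Theorem 3}. (a) \emph{For any $F$ there is $C=C(F)$ such that for all $\X\in\Ss(F)$}
$$\E\|G_n\|^2\leqslant C\log^2n\sum_{k=0}^{n-1}c_k,\qquad n\geqslant2.$$
(b) \emph{Let $F$ be continuous and $0<\ell_n=o(\log n)$. Then there is $\X\in\Ss(F)$ such that $(\ref{sum})$ holds and $\|G_n\|/\ell_n\to\infty$ in probability along a subsequence.}

In the proofs we pass to uniform variables. Let $\Ss_0$ be the class $\Ss(F)$ for the uniform law on $[0,1]$. For a stationary sequence $\Uu=\{U_k\}$ with this marginal law put
$$Z_n(t)=\frac1{\sqrt n}\sum_{i=1}^n(\I\{U_i\leqslant t\}-t),\qquad H_k(s,t)=\Pp(U_0\leqslant s,U_k\leqslant t)-st,$$
and let $h_k=\max H_k\leqslant1/4$. Condition {\sf(SI)} for $\Uu$ means that all $H_k$ are concave in each variable \cite[Corollary 5.2.11]{N2006}. The class $\Ss_0$ is invariant under the reflection $\Uu\mapsto1-\Uu$. This reflection preserves $h_k$ and, for fixed $t$, almost surely turns $Z_n(t)$ into $-Z_n(1-t)$.

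Write $F^{-1}(u)=\inf\{x:F(x)\geqslant u\}$. If $\Uu\in\Ss_0$, then $\X=\{F^{-1}(U_k)\}\in\Ss(F)$ and $G_n=Z_n\circ F$. Here {\sf(SI)} holds because averaging a nondecreasing function over the intervals of constancy of $F^{-1}$ leaves it nondecreasing. Conversely, every $\X\in\Ss(F)$ has this form. Take i.i.d.\ uniform $\xi_k$, independent of $\X$, and set
$$U_k=(1-\xi_k)F(X_k-)+\xi_kF(X_k).$$
This is the usual randomized transform: $U_k$ is uniform and $X_k=F^{-1}(U_k)$ a.s. It is nondecreasing in $X_k$ and $\xi_k$, so $\Uu$ is associated. For $k\neq0$ we have $\Pp(U_k>t|U_0)=\E(f(X_k)|X_0)$ with a nondecreasing $f$, which gives {\sf(SI)}. From now on $\X$ and $\Uu$ are related by $X_k=F^{-1}(U_k)$.

The positive parts of the theorems rest on two lemmas. Part (a) of the first is a version of the inequality from \cite{M2004}.

\textbf{Lemma 1}. \emph{Let $\Uu\in\Ss_0$ and $n\in\mathbb{N}$.}

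(a) \emph{$H_k(s,t)\geqslant h_k\min\{s,1-s\}\min\{t,1-t\}$, and $\kappa^2h_k\leqslant c_k\leqslant h_k$ with $\kappa=\kappa(F)>0$.}

(b) \emph{If $0<u\leqslant s<t\leqslant1-u$, then $\E(Z_n(t)-Z_n(s))^2\leqslant2u^{-1}(t-s)\sum_{|k|<n}h_k$.}

(c) \emph{There is a function $D_n$ on $[0,1/2]$ such that $0\leqslant D_n(t)\leqslant3\sum_{|k|<n}\min\{h_k,t\}$ and}
$$\E(Z_n(t)-Z_n(s))^2\leqslant D_n(t)-D_n(s),\qquad0\leqslant s\leqslant t\leqslant1/2.$$

\textbf{Proof}. Association gives $H_k\geqslant0$. A nonnegative concave function $f$ on $[0,1]$ satisfies $f(s)\geqslant\min\{s,1-s\}\sup f$. Using this in each variable, we get the first inequality in (a). Since $F(X_k)=\int\I\{X_k\geqslant x\}\,dF(x)$, we have
$$c_k=\iint H_k(F(x-),F(y-))\,dF(x)\,dF(y).$$
So (a) holds with $\kappa=\E\min\{F(X_0-),1-F(X_0-)\}$, which is positive for a nondegenerate law.

Next, for $s<t$
\begin{equation}
\E(Z_n(t)-Z_n(s))^2=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\big(H_k(t,t)-H_k(s,t)-H_k(t,s)+H_k(s,s)\big).\label{var}
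\end{equation}
By concavity, the slope of $H_k$ over $[s,t]$ in either variable lies between $-h_k/(1-t)$ and $h_k/s$. This proves (b). If $t\leqslant1/2$, it also shows that $H_k(s,t)$ and $H_k(t,s)$ are at least $H_k(s,s)-2h_k(t-s)$. Thus (\ref{var}) is at most $D_n(t)-D_n(s)$, where
$$D_n(t)=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\big(H_k(t,t)+4h_kt\big).$$
Finally, $H_k(t,t)\leqslant\min\{h_k,t\}$ and $4h_kt\leqslant2\min\{h_k,t\}$. $\square$

\textbf{Lemma 2}. (a) \emph{Let $A\subset[0,1)$ be finite, and let $\E(Y(t)-Y(s))^2\leqslant|t-s|$ for $s,t\in A$. Then the maximum of $|Y(t)-Y(s)|$ over pairs $s,t\in A$ lying in a common cell of level $k$ has ${\sf L}_2$ norm at most $4M_k(A)$.}

(b) \emph{If $A\subset[0,1)$ and $M(A)<\infty$, then $M_k(A)\to0$ as $k\to\infty$.}

\textbf{Proof}. (a) Choose a point $t_I\in A\cap I$ in each cell $I$ that meets $A$. Let $Y^*$ be the maximum of $|Y(t)-Y(t_I)|$ over cells $I$ of level $k$ and $t\in A\cap I$, and let it be attained at $t=\tau$. We may assume that $\E(Y^*)^2>0$. Writing $\hat I$ for the cell whose child is $I$, we have
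$$Y^*\leqslant\sum_{|I|<4^{-k}}\I\{\tau\in I\}\,|Y(t_I)-Y(t_{\hat I})|,\qquad\E(Y(t_I)-Y(t_{\hat I}))^2\leqslant4|I|.$$
Define a probability measure on $A$ by $\mu(B)=\E((Y^*)^2\I\{\tau\in B\})/\E(Y^*)^2$. Multiply the first inequality by $Y^*$, take expectations and apply the Cauchy--Schwarz inequality to each term. This gives $(\E(Y^*)^2)^{1/2}\leqslant2M_k(A)$. The maximum in the statement is at most $2Y^*$.

(b) Otherwise there are $\varepsilon>0$, levels $k_1<k_2<\dots$ and measures $\mu_1,\mu_2,\dots$ such that the levels in $(k_i,k_{i+1}]$ contribute at least $\varepsilon$ to the sum (\ref{M}) for $\mu_i$. The measure $(\mu_1+\dots+\mu_r)/r$ then gives $M(A)\geqslant\varepsilon\sqrt r$ for every $r$. $\square$

We also need three known results. The first is the Menshov--Rademacher inequality (see e.g.\ \cite{M1976}): if $\E(Y_j-Y_i)^2\leqslant\delta_j-\delta_i$ for $0\leqslant i<j\leqslant N$, then
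\begin{equation}
\E\max_{j\leqslant N}(Y_j-Y_0)^2\leqslant(\log_22N)^2(\delta_N-\delta_0).\label{MR}
\end{equation}
The second is the central limit theorem for strictly stationary associated sequences of square-integrable random vectors, each coordinate of which has summable covariances \cite{BDD1986}. By Lemma 1(a) it applies under (\ref{sum}) to the vectors $(\I\{X_k\leqslant x_j\})_{j\leqslant N}$. Hence the finite-dimensional distributions of $G_n$ converge to those of $G$.

The third is the criterion of \cite[Theorems 1.5.4 and 1.5.6]{VW1996}. Given this convergence, $G_n$ converges weakly in the uniform norm, and hence in $D([-\infty,\infty])$, provided that for every $\varepsilon>0$ there is a finite partition $\{E_i\}$ of $\mathbb{R}$ with
\begin{equation}
\limsup_{n\to\infty}\Pp\Big(\max_i\sup_{x,y\in E_i}|G_n(x)-G_n(y)|>\varepsilon\Big)<\varepsilon.\label{tight}
\end{equation}

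\textbf{Proof of Theorem 1: (iii)$\Rightarrow$(i)$\Rightarrow$(ii)}. Let $T_F\subset[u,1-u]$, $u>0$. By (\ref{sum}) and Lemma~1(a), $\sigma^2=\sum_{k\in\mathbb{Z}}h_k<\infty$. Lemmas 1(b) and 2(a) give
$$\E\max_{|I|=4^{-k}}\;\sup_{s,t\in T_F\cap I}(Z_n(t)-Z_n(s))^2\leqslant32\,u^{-1}\sigma^2M_k(T_F)^2,\qquad n\in\mathbb{N}.$$
Here we passed from finite subsets to $T_F$ by monotone convergence and the right continuity of $Z_n$. By Lemma 2(b) the right-hand side tends to zero as $k\to\infty$. Hence (\ref{tight}) holds for the preimages under $F$ of the sets $T_F\cap I$, $\{0\}$ and $\{1\}$. This proves (i). Statement (ii) follows from (i), since the supremum norm is continuous in the Skorokhod topology. $\square$

\textbf{Proof of Theorem 2(a)}. As $w_k\geqslant\log^22$, condition (\ref{sum}) holds. Put $t_m=1-F(m)\leqslant Cm^{-\eta}$ and $\beta_j=\sum_{k\in\mathbb{Z}}\min\{h_k,t_{2^j}\}$. If $k\geqslant1$ and $2^j\geqslant Q(k^{-2})$, then $t_{2^j}\leqslant k^{-3/2}t_{2^j}^{1/4}$. Therefore
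$$\sum_{j\geqslant1}j\min\{h_k,t_{2^j}\}\leqslant C\big(w_kh_k+k^{-3/2}\big),\qquad k\geqslant1.$$
The same sum for $k=0$ is finite, so $\sum_jj\beta_j<\infty$. Since $\beta_j$ is nonincreasing, also $j^2\beta_j\to0$.

Let $J\geqslant1$ be such that $t_{2^J}\leqslant1/2$. Take $D_n$ from Lemma 1(c) for the sequence $1-\Uu$, and put $\delta_j=D_n(t_{2^j})\leqslant3\beta_j$, $j\geqslant J$. We have $G_n(m)=Z_n(1-t_m)$ and $\E G_n(2^j)^2\leqslant\delta_j$. Applying (\ref{MR}) on each block $2^j\leqslant m\leqslant2^{j+1}$ and summing by parts, we get
$$\E\sup_{m\geqslant2^J}G_n(m)^2\leqslant2\sum_{j\geqslant J}\big(\delta_j+(j+1)^2(\delta_j-\delta_{j+1})\big)\leqslant C\Big(J^2\beta_J+\sum_{j\geqslant J}j\beta_j\Big).$$
The bound does not depend on $n$ and tends to zero as $J\to\infty$. Since $G_n$ is constant on $(-\infty,0)$ and on each $[m,m+1)$, this proves (\ref{tight}). $\square$

\textbf{Proof of Theorem 3(a)}. Apply Lemma 1(c) and (\ref{MR}) to $\Uu$ and to $1-\Uu$. We obtain
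$$\E\max_{0\leqslant i\leqslant2n}Z_n(i/2n)^2\leqslant6(\log_22n)^2\sum_{|k|<n}h_k.$$
The empirical distribution function is monotone, so $\sup_t|Z_n(t)|\leqslant\max_i|Z_n(i/2n)|+1$. It remains to use $h_0=1/4$ and Lemma 1(a). $\square$

\textbf{Counterexamples}

We shall draw the observations independently from a random distribution function that changes slowly in time. Its deviation from the mean will be a sum of fixed functions with independent random coefficients. Association will follow if these functions are nonnegative, and {\sf(SI)} will follow if the covariance of the sum is concave in each variable. The next lemma shows that these two requirements still allow peaks of height comparable to $M(S)$ on a given finite set $S$. We write $\Lip(f)$ for the Lipschitz constant of $f$ and put $\gamma=800^{-2}$.

\textbf{Lemma 3}. \emph{Let the points of $S\subset[0,1)$ lie in distinct cells of level $d\geqslant1$, and let $M=M(S)\geqslant30$, $N=4^d$. Then there are at most $3N$ functions $\psi_l:[0,1]\to[0,7N]$ with $\Lip(\psi_l)\leqslant7N$, and weights $\pi_l\in(0,1]$, with the following properties.}

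(a) \emph{$\sum_l\pi_l\psi_l(s)\psi_l(t)=32+B(s,t)$, where $0\leqslant B\leqslant1$ and $B$ is concave, nondecreasing and $1$-Lipschitz in each variable.}

(b) \emph{The indices $l$ with $\max_S\psi_l\geqslant\gamma M$ have total weight at least $\gamma$.}

\textbf{Proof}. As $S$ is finite, the supremum defining $M$ is attained at some $\mu_1$. Let $\mu_0$ be the probability measure on $S$ that divides the mass of each cell equally among those of its children which meet $S$. Put $\mu=(\mu_0+\mu_1)/2$ and $\beta(I)=\sqrt{|I|\mu(I)}$. Then
\begin{equation}
\mu(I)\geqslant|I|/2\quad\text{whenever }I\cap S\neq\varnothing.\label{mass}
\end{equation}
The sum $\Sigma$ of $\beta(I)$ over all cells, including $[0,1)$, is finite and is at least $1+M/\sqrt2$.

Number the children $I_0,\dots,I_3$ of a cell $I$ from left to right, and call $I_i$ heavy if $\mu(I_i)\geqslant\mu(I)/100$. Call a cell $I$ with $\mu(I)>0$ {\it good} if one of the pairs $(I_1,I_3)$, $(I_2,I_0)$ consists of heavy children. Fix such a pair and denote it by $(I',I'')$. Good cells have level less than $d$.

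For any cell, $\sum_i\beta(I_i)\leqslant\beta(I)$. If $\mu(I)>0$ and $I$ is not good, then at least two children are not heavy, and so
$$\sum_i\beta(I_i)\leqslant\frac12\Big(\sqrt2+\frac2{10}\Big)\beta(I)\leqslant\frac56\,\beta(I).$$
Let $\Sigma_g$ be the sum of $\beta(I)$ over good cells. Summing over all $I$ gives $\Sigma-1\leqslant\Sigma_g+\frac56(\Sigma-\Sigma_g)$. Hence
\begin{equation}
\Sigma_g\geqslant\Sigma-6\geqslant M/2.\label{good}
\end{equation}

For good $I$ let $g_I$ be the continuous function that equals $1$ on $I'$, is linear on the two children adjacent to $I'$, and vanishes elsewhere. In particular $g_I=0$ on $I''$ and outside $I$. Put
$$f_I=\sqrt{\frac{|I|}8}\;g_I,\qquad e_I(\tau)=\sqrt{\frac{\mu(I)}{200}}\left(\frac{\I\{\tau\in I'\}}{\mu(I')}-\frac{\I\{\tau\in I''\}}{\mu(I'')}\right).$$
The derivative $f_I'$ and the function $e_I$ vanish outside $I$ and are constant on its children. They have zero mean with respect to the Lebesgue measure and to $\mu$, respectively. It follows that the $f_I'$ are orthonormal in ${\sf L}_2[0,1]$ and the $e_I$ are orthogonal in ${\sf L}_2(\mu)$. Also $\int e_I^2\,d\mu\leqslant1$, because $I'$ and $I''$ are heavy. Define
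$$V_\tau(t)=\sum_{I\text{ good}}e_I(\tau)f_I(t),\qquad\tau\in S,\quad t\in[0,1].$$
By (\ref{mass}) each term has absolute value at most $\frac52\sqrt{|I|/\mu(I)}<4$. A term can be negative only if $\tau\in I''$ and $t\in I\setminus I''$. In that case $I$ is the smallest cell containing both $\tau$ and $t$. So at most one term is negative, and
\begin{equation}
V_\tau(t)\geqslant-4,\qquad V_\tau(\tau)\geqslant0.\label{low}
\end{equation}
Since $\tau$ lies in one cell of each level, $\Lip(V_\tau)\leqslant\sum_{k=0}^{d-1}16\cdot4^k\leqslant6N$.

Regard $V$ as a random process on the probability space $(S,\mu)$. By (\ref{good}),
$$\int V_\tau(\tau)\,\mu(d\tau)=\Sigma_g/40\geqslant M/80.$$
Bessel's inequality gives $\int(V_\tau(t)-V_\tau(s))^2\mu(d\tau)\leqslant|t-s|$, and $V_\tau(0)=0$. By Lemma 2(a) with $k=0$, the ${\sf L}_2(\mu)$ norm of $V_\tau(\tau)$ is at most $4M+1\leqslant5M$. The Paley--Zygmund inequality now yields
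\begin{equation}
\mu\{\tau:V_\tau(\tau)\geqslant M/160\}\geqslant\gamma.\label{PZ}
\end{equation}

It remains to complete the covariance of $V$ to a concave one. For each cell $I$ of level less than $d$, consider the three-dimensional space of functions that vanish outside $I$, are constant on its children and have zero integral. Choose an orthonormal basis of this space, containing $f_I'$ if $I$ is good. Together with the constant $1$, these functions form an orthonormal basis of the $N$-dimensional space of functions constant on the cells of level $d$. Let $P$ be the orthogonal projection onto the latter space, and let $f_1,\dots,f_N$ be the primitives of the basis functions that vanish at $0$. Put
$$B(s,t)=\sum_{j=1}^Nf_j(s)f_j(t)=\int_0^s(P\,\I_{[0,t]})(x)\,dx.$$
The integrand is nonincreasing and takes values in $[0,1]$. So the symmetric function $B$ has the properties listed in (a).

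A primitive $f_j$ that belongs to a cell $I$ vanishes outside $I$ and satisfies $|f_j|\leqslant|I|^{1/2}/2$ and $|f_j'|\leqslant2|I|^{-1/2}$. Consequently
$$\sum_j|f_j|\leqslant1+\frac32\sum_{k\geqslant0}2^{-k}=4,\qquad\sum_j|f_j'|\leqslant1+6\sum_{k=0}^{d-1}2^k\leqslant6N.$$
Let $\rho_j=(1-\int e_I^2\,d\mu)^{1/2}$ if $f_j=f_I$ for a good $I$, and $\rho_j=1$ otherwise. As $N$ is a power of two, there is an $N\times N$ matrix $(z_{ij})$ with entries $\pm1$ and orthogonal columns. Put $W_i=\sum_jz_{ij}\rho_jf_j$. Then $|W_i|\leqslant4$, $\Lip(W_i)\leqslant6N$ and
\begin{equation}
\int V_\tau(s)V_\tau(t)\,\mu(d\tau)+\frac1N\sum_{i=1}^NW_i(s)W_i(t)=B(s,t).\label{compl}
\end{equation}

Take as the $\psi_l$ the functions $4+V_\tau$, $\tau\in S$, with weights $\mu(\{\tau\})$, and the functions $4\pm W_i$ with weights $1/(2N)$. They are nonnegative by (\ref{low}) and the bound on $W_i$. They are at most $7N$, since $\psi_l(0)=4$. Statement (a) follows from (\ref{compl}) and $\int V_\tau(t)\,\mu(d\tau)=0$, and (b) follows from (\ref{PZ}). $\square$

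Concavity in Lemma 3(a) survives a concave change of variable. This is the source of the conditions on $\inf T_F$ and $\sup T_F$ in Theorem 1. We say that $T\subset(0,1)$ is {\it of type} $(m,L)$ if there are a finite set $T_0\subset T$ with least point $a$ and greatest point $b$, a concave nondecreasing function $\theta:[a,b]\to[0,1)$ and an integer $d\geqslant1$ such that the points of $\theta(T_0)$ lie in distinct cells of level $d$ and
$$\Lip(\theta)\leqslant1/a,\qquad M(\theta(T_0))\geqslant m,\qquad4^d\leqslant L\min\{a,1-b\}.$$

\textbf{Lemma 4}. \emph{Let $T$ be one of the sets $T_F$ and $1-T_F$. Suppose that for every $r\in\mathbb{N}$ it is of type $(m_r,L_r)$, where $m_r\geqslant30$ and $L_r\geqslant2^r$. Put $n_r=\lceil L_r^5\rceil$. Let $\varepsilon_r>0$ satisfy $\sum_r\varepsilon_r<\infty$ and $\lambda_r=m_r\sqrt{\varepsilon_r/r}\to\infty$. Then there is $\X\in\Ss(F)$ such that}
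\begin{equation}
c_k\leqslant9\sum_r\frac{\varepsilon_r}{n_r}\Big(1-\frac1{n_r}\Big)^k,\qquad k\in\mathbb{N},\label{ck}
\end{equation}
\emph{and $\Pp(\|G_{n_r}\|\geqslant\gamma\lambda_r/4)\to1$ as $r\to\infty$. In particular, $(\ref{sum})$ holds and $c_k=\mathcal{O}(1/k)$.}

\textbf{Proof}. Fix $r$ and take the corresponding $T_0,a,b,\theta,d$. Extend $\theta$ to $[0,1]$ by the constants $\theta(a)$ and $\theta(b)$. Apply Lemma 3 to $S=\theta(T_0)$, denote the resulting weights by $\pi_{r,l}$, and put
$$\chi(t)=\min\Big\{\frac ta,\;1,\;\frac{1-t}{1-b}\Big\},\qquad\varphi_{r,l}(t)=\chi(t)\,\psi_l(\theta(t)).$$
These functions are nonnegative and vanish at $0$ and $1$. On each of $[0,a]$, $[a,b]$ and $[b,1]$ only one of the two factors varies. Hence $\sum_l\Lip(\varphi_{r,l})\leqslant21\cdot4^{2d}/\min\{a,1-b\}\leqslant21L_r^2$. The kernel
$$K_r(s,t)=\sum_l\pi_{r,l}\varphi_{r,l}(s)\varphi_{r,l}(t)=\chi(s)\chi(t)\big(32+B(\theta(s),\theta(t))\big)$$
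is symmetric and does not exceed $33$. As a function of $s$, it is linear with slope at least $32\chi(t)/a$ on $[0,a]$, concave with slopes in $[0,\chi(t)/a]$ on $[a,b]$, and linear with nonpositive slope on $[b,1]$. Thus $K_r$ is concave in each variable.

For each triple $\nu=(r,l,j)$, $1\leqslant j\leqslant r$, define a function $\Phi_\nu$ and a number $q_\nu\in(0,1/2]$ by
$$\Phi_\nu=\sqrt{\frac{\varepsilon_r}{rn_r}}\;\varphi_{r,l},\qquad q_\nu(1-q_\nu)=\frac{\pi_{r,l}}4.$$
For fixed $r$ the sum of $\Lip(\Phi_\nu)$ is at most $21\sqrt{r\varepsilon_r/L_r}$, which is summable in $r$. After discarding finitely many values of $r$, we may assume that $\sum_\nu\Lip(\Phi_\nu)\leqslant1/2$.

Let $\omega_\nu=\{\omega_\nu(i),\;i\in\mathbb{Z}\}$ be independent stationary Markov chains on $\{0,1\}$. At each step, with probability $1/n_r$, the chain $\omega_\nu$ takes a fresh Bernoulli value with mean $q_\nu$; otherwise it keeps its value. The probability of moving to $1$ is nondecreasing in the current state. So any finite stretch of the chain can be realized as a nondecreasing function of independent variables, and the family $\{\omega_\nu(i)\}$ is associated. Put
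$$F_i(t)=t+\sum_\nu(\omega_\nu(i)-q_\nu)\,\Phi_\nu(t),\qquad U_i=F_i^{-1}(\xi_i),$$
where the $\xi_i$ are i.i.d.\ uniform and independent of the chains. Each $F_i$ is a distribution function on $[0,1]$ with density between $1/2$ and $3/2$, and $\E F_i(t)=t$. Hence $\Uu$ is strictly stationary with uniform marginals.

Since $\Phi_\nu\geqslant0$, the variable $U_i$ is nondecreasing in $\xi_i$ and in every $-\omega_\nu(i)$. It is also the limit of the variables defined in the same way with finitely many $\nu$. So $\Uu$ is associated. For $k\geqslant1$,
$$H_k(s,t)=\cov(F_0(s),F_k(t))=\sum_r\frac{\varepsilon_r}{4n_r}\Big(1-\frac1{n_r}\Big)^kK_r(s,t).$$
This function is concave in each variable, whence $\Uu\in\Ss_0$. Moreover, $h_k$ is at most the right-hand side of (\ref{ck}). Therefore $\E Z_n(t)^2\leqslant\sigma^2=\sum_{k\in\mathbb{Z}}h_k<\infty$ for all $n$ and $t$.

Now fix a large $r$ and put $n=n_r$. Write $Z_n(t)=\zeta(t)+\sum_\nu\zeta_\nu(t)$, where the sum is over all triples and
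$$\zeta(t)=\frac1{\sqrt n}\sum_{i=1}^n(\I\{U_i\leqslant t\}-F_i(t)),\qquad\zeta_\nu(t)=\frac{\Phi_\nu(t)}{\sqrt n}\sum_{i=1}^n(\omega_\nu(i)-q_\nu).$$
The $\zeta_\nu(t)$ are independent and centered. Given all the chains, $\zeta(t)$ is centered with variance at most $1/4$. Hence $\sum_\nu\E\zeta_\nu(t)^2\leqslant\sigma^2$, and for every $\nu$
\begin{equation}
\E\big((Z_n(t)-\zeta_\nu(t))^2\,\big|\,\omega_\nu\big)\leqslant\sigma^2+1.\label{rest}
\end{equation}

Call a triple $\nu=(r,l,j)$ with our $r$ marked if $\varphi_{r,l}(t_\nu)\geqslant\gamma m_r$ at some point $t_\nu\in T_0$. For marked $\nu$ consider the independent events $A_\nu=\{\omega_\nu(1)=\dots=\omega_\nu(n)=1\}$. We have $\Pp(A_\nu)\geqslant q_\nu(1-1/n)^{n-1}\geqslant\pi_{r,l}/12$. By Lemma 3(b), the sum $\Lambda$ of these probabilities is at least $\gamma r/12$. On $A_\nu$ we have $\zeta_\nu(t_\nu)\geqslant\gamma\lambda_r/2$.

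Let $N_1$ be the number of marked $\nu$ for which $A_\nu$ occurs, and let $N_2$ be the number of those for which in addition $Z_n(t_\nu)<\gamma\lambda_r/4$. The variable $N_1$ has mean $\Lambda$ and variance at most $\Lambda$. By (\ref{rest}) and Chebyshev's inequality, $\E N_2\leqslant16\Lambda(\sigma^2+1)(\gamma\lambda_r)^{-2}$. Consequently
$$\Pp(N_1=N_2)\leqslant\Pp(N_1\leqslant\Lambda/2)+\Pp(N_2\geqslant\Lambda/2)\leqslant\frac4\Lambda+\frac{32(\sigma^2+1)}{(\gamma\lambda_r)^2}\xrightarrow[r\to\infty]{}0.$$
If $N_1>N_2$, then $\max_{T_0}Z_n\geqslant\gamma\lambda_r/4$. Finally, put $X_k=F^{-1}(U_k)$ if $T=T_F$, and $X_k=F^{-1}(1-U_k)$ otherwise. In both cases $\|G_n\|\geqslant\max_{T_0}Z_n$ a.s., and $c_k\leqslant h_k$ by Lemma 1(a). $\square$

\textbf{End of the proof of Theorem 1}. It remains to prove the last assertion, which also gives (ii)$\Rightarrow$(iii). Let (iii) fail. We claim that one of the sets $T_F$, $1-T_F$ has the following property: for every $m$ it is of type $(m,L)$ for all sufficiently large $L$.

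If $M(T_F)=\infty$, take a finite $T_0\subset T_F$ with $M(T_0)\geqslant m$ and put $\theta(t)=t$.

If $\inf T_F=0$, take an integer $d\geqslant m$ and let $T_0$ consist of points $t_i\in T_F$, $0\leqslant i<4^d$, with $t_{i+1}\geqslant2t_i$. Put $\theta(t_i)=i4^{-d}$ and interpolate linearly. The gaps $t_{i+1}-t_i$ increase and are at least $t_0$. So $\theta$ is concave and $\Lip(\theta)\leqslant1/t_0$. For the uniform distribution on $\theta(T_0)$, each of the levels $1,\dots,d$ contributes $1$ to (\ref{M}). Hence $M(\theta(T_0))\geqslant d$. If $\sup T_F=1$, the same argument applies to $1-T_F$.

The claim is proved, and we apply Lemma 4 with $m_r=30\cdot2^r$ and $\varepsilon_r=2^{-r}$. $\square$

\textbf{Proof of Theorem 2(b)}. Put $t_m=1-F(m)$ and $g(m)=\log(1/t_m)$. The moment assumption gives $g(m)\geqslant(\eta/2)\log m$ for large $m$. In particular $g(m)/\sqrt{\log m}\to\infty$, so there are infinitely many integers $K$ such that
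\begin{equation}
g(m)\geqslant g(K)\sqrt{\log m/\log K},\qquad m\geqslant K.\label{K}
\end{equation}
From now on $K$ is a sufficiently large integer of this kind. Taking $m=K+1$ in (\ref{K}), we get $g(K+1)-g(K)\geqslant\eta/(8K)$, whence
\begin{equation}
p_K\geqslant p_{K+1}=t_K-t_{K+1}\geqslant\frac{\eta\,t_K}{16K}.\label{haz}
\end{equation}
Taking $m=K^{A^2}$, we get
\begin{equation}
Q(t_K^A)\leqslant K^{A^2},\qquad A\in\mathbb{N}.\label{doub}
\end{equation}

Fix $d_0\in\mathbb{N}$ with $4^{d_0}\geqslant128/\eta$. Choose $j$ with $K/8<4^j\leqslant K/2$, and put $d=j+d_0$. Let $T_0=\{t_{K-i}:0\leqslant i<4^j\}\subset1-T_F$. Put $\theta(t_{K-i})=i4^{-d}$ and interpolate linearly. The successive gaps in $T_0$ are $p_K\leqslant p_{K-1}\leqslant\dots$, so $\theta$ is concave. By (\ref{haz}), $\Lip(\theta)=4^{-d}/p_K\leqslant1/t_K$. For the uniform distribution on $\theta(T_0)$, each of the levels $d_0+1,\dots,d$ contributes $2^{-d_0}$ to (\ref{M}). Thus $1-T_F$ is of type $(\delta\log K,L)$, where $L=4^d/t_K$ and $\delta>0$ does not depend on $K$.

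Put $n=\lceil L^5\rceil$. As $4^d\leqslant CK$ and $K\leqslant t_K^{-2/\eta}$, there is $A\in\mathbb{N}$, independent of $K$, such that $n^{-4}\geqslant t_K^A$. By (\ref{doub}), $w_{n^2}\leqslant A^4\log^2K$. The sequence $w_k$ is nondecreasing and unbounded, so $\max_{k\leqslant n^2}(1+v_k)=o(w_{n^2})$. Also $v_k=\mathcal{O}(\log^2k)$, so the terms with $k>n^2$ contribute $o(1)$ to the sum
$$\Delta_K=\sum_{k\geqslant1}\frac{1+v_k}n\Big(1-\frac1n\Big)^k.$$
Hence $1/2\leqslant\Delta_K=o(\log^2K)$.

Choose $K_r$ so large that $\Delta_{K_r}\leqslant4^{-r}\log^2K_r$, that $m_r=\delta\log K_r\geqslant30$, and that the corresponding $L_r$ is at least $2^r$. Put $\varepsilon_r=2^r/\log^2K_r$. Then $\sum_r\varepsilon_r\Delta_{K_r}\leqslant1$, $\sum_r\varepsilon_r\leqslant2$ and $\lambda_r=\delta\sqrt{2^r/r}\to\infty$. Lemma 4 gives the required sequence, because (\ref{ck}) implies $\sum_{k\geqslant1}(1+v_k)c_k\leqslant9$. $\square$

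\textbf{Proof of Theorem 3(b)}. Here $T_F=(0,1)$. The points $1/4+i4^{-d}/2$, $0\leqslant i<4^d$, and the function $\theta(t)=2t-1/2$ show that $T_F$ is of type $(d,4^{d+1})$ for every $d\in\mathbb{N}$. Since $\ell_n=o(\log n)$, there are integers $d_r\geqslant30$ such that $d_r\geqslant2^r(1+\ell_{n_r})$, where $n_r=4^{5(d_r+1)}$. Apply Lemma 4 with $m_r=d_r$, $L_r=4^{d_r+1}$ and $\varepsilon_r=2^{-r}$. The assertion follows, as $\lambda_r\geqslant(1+\ell_{n_r})\sqrt{2^r/r}$. $\square$

Finally, we note that {\sf(SI)} cannot be omitted from the positive part of Theorem 1 for any law with infinite support. For such a law and any $N$, choose $N$ points of $T_F$. Take triangular functions of height $\sqrt N$ with peaks at these points and disjoint supports in $(0,1)$, each with weight $1/N$. They can replace the $\varphi_{r,l}$ in the proof of Lemma 4, with $m_r=\sqrt N$, $K_r\leqslant1$ and $L_r$ large enough, because concavity of $K_r$ was used only to verify {\sf(SI)}. Hence association and (\ref{sum}) alone imply the invariance principle only when the marginal law has finite support.

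\renewcommand{\refname}{\normalsize References}
\end{document}
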